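# A Short Proof of the Generalized Diaconis–Graham Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Vassilvitskii extended Kendall's tau and Spearman's footrule to rankings with element weights, position weights, and a metric on the elements. Their main theorem states that the resulting measures, $K^*$ and $F^*$, are within a factor of three of each other. We give a short, self-contained proof of this theorem, in which two averaging arguments replace the explicit mappings of the original proof.

The argument also improves both constants. For the measures as they are defined in that paper, with nonnegative weights and with each element keeping its weight and distances under relabeling, we show that $F^*/2 \le K^* \le 2.91\,F^*$. A ten-element example shows that the conjectured bound $K^* \le F^*$ fails for these measures.

**Keywords.** Permutation distances, Diaconis–Graham inequality, weighted rankings

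## 1. INTRODUCTION

One can compare two rankings by counting the pairs on which they disagree, or by adding up how far the elements move. Diaconis and Graham [4] proved that the two answers differ by at most a factor of two. In web search, however, some disagreements matter more than others. Kumar and Vassilvitskii [5] therefore charged each one according to the relevance, the positions, and the dissimilarity of the elements involved. They stated that the two measures remain equivalent: $F^*/3 \le K^* \le 3F^*$ [5, Theorem 17].

The difficulty in this statement is cancellation. Kendall's tau adds up the costs of all inversions. The footrule, at each element, subtracts the cost of its inversions in one direction from the cost of those in the other. We must show that a constant fraction of the total survives these subtractions.

### 1.1 Our contributions

We prove that $F^*/2 \le K^* \le 2.91\,F^*$ for all nonnegative weights and all metrics, using the definitions of [5] as recalled in Section 3.

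The original proof constructs two mappings, checks four properties of each by comparing ranks, and runs a separate charging argument for each direction. In our proof one direction takes a single line. For the other, we give each element a number between 0 and 1 and apply the triangle inequality twice, each time averaging over the third point. We use no earlier result, not even the classical inequality.

## 2. RELATED WORK

The only earlier proof we know that treats element similarities is the one in [5]. We take two ideas from it: splitting a weighted element into unit copies, and bounding a distance through a third element that crosses a given position in the opposite direction. Its accounting of footrule terms differs from its definition of the footrule, as we explain in Section 5.

Dasdan [3] proved a Diaconis–Graham inequality for additive element weights, with a different footrule. Piek and Petrov [8] studied the geometry of Kendall's tau with arbitrary pair weights. Linial and Shoshani [6] showed that every finite poset has a directed cut containing at least half of its comparable pairs. This is an unweighted bound on cancellation of the kind we need.

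Classifying pairs by direction of movement and by nesting is standard in the study of permutation statistics; see Corteel [2]. Our random marking is in the spirit of Luby's independent set algorithm [7], which also marks with probability inversely proportional to degree, and of the random pivots of Ailon, Charikar, and Newman [1].

## 3. BASIC DEFINITIONS

Let $\sigma$ be a permutation of $[n]$, which moves element $i$ from rank $i$ to rank $\sigma(i)$. A pair $i<j$ is an *inversion* if $\sigma(i)>\sigma(j)$. Let $D$ be a metric on the elements. Distinct elements may be at distance zero.

Each element has a weight $w_i\ge 0$. Position weights are given by cumulative swap costs $p_1\le\dots\le p_n$. Put $\bar p_i=(p_i-p_{\sigma(i)})/(i-\sigma(i))$, with $\bar p_i=1$ if $\sigma(i)=i$, and let $m_i=w_i\bar p_i$. We will use only that $m_i\ge0$. Definitions 2 and 3 of [5] read

$$K^*=\sum_{i<j} m_im_jD_{ij}\,[\sigma(i)>\sigma(j)],$$

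$$F^*=\sum_i m_i\,\Big|\sum_{j\le i}m_jD_{ij}-\sum_{j:\,\sigma(j)\le\sigma(i)}m_jD_{ij}\Big|. \tag{1}$$

In [5] the footrule is then symmetrized by averaging over $\sigma$ and $\sigma^{-1}$. Passing to $\sigma^{-1}$ renames element $i$ as $\sigma(i)$, and the element keeps its weight and its distances. This is the convention under which the identity $K^*(\sigma)=K^*(\sigma^{-1})$ of [5, Section 4.2] holds. The renaming preserves $\bar p_i$ and exchanges the two inner sums in (1), so the symmetrized footrule is again (1).

Cancelling the terms common to the two inner sums gives

$$F^*=\sum_i m_i\,\Big|\sum_{j>i,\ \sigma(j)<\sigma(i)}m_jD_{ij}\;-\sum_{j<i,\ \sigma(j)>\sigma(i)}m_jD_{ij}\Big|. \tag{2}$$

## 4. EQUIVALENCE

### 4.1 Removing the weights

**Lemma 1.** *If $K^*\le cF^*$ holds for all $n,\sigma,D$ when every $m_i=1$, then it holds for all $m_i\ge0$.*

*Proof.* For fixed $\sigma$ and $D$, both sides are continuous and homogeneous of degree two in $m$, so we may assume that the $m_i$ are positive integers. Replace each $i$ by $m_i$ copies of unit weight, consecutive and in the same order in both rankings. Put copies of $i$ and $j$ at distance $D_{ij}$. Neither $K^*$ nor (2) changes. ∎

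From now on every $m_i=1$.

### 4.2 Two types of inversions

Call $j$ a *right mover* if $\sigma(j)\ge j$ and a *left mover* otherwise. An inversion is *mixed* if it has one mover of each kind. Its smaller element is then the right mover. All other inversions are *nested*. We write $j\prec i$, and say that $j$ is *inside* $i$, if

$$i<j\le\sigma(j)<\sigma(i)\qquad\text{or}\qquad \sigma(i)<\sigma(j)<j<i .$$

The relation $\prec$ is a strict partial order, and its comparable pairs are exactly the nested inversions.

Let $M$ and $N$ be the sums of $D$ over the mixed and the nested inversions, so that $K^*=M+N$. For each element $j$, let $M_j$ be the sum of $D$ over the mixed inversions containing $j$, and let

$$I_j=\sum_{\ell\prec j}D_{j\ell},\qquad O_j=\sum_{i\succ j}D_{ij},\qquad d_j=|\{i: i\succ j\}|.$$

For a right mover $j$, the two inner sums in (2) are $I_j+M_j$ and $O_j$. For a left mover they are the same, in the opposite order. Hence

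$$F^*=\sum_j|I_j+M_j-O_j|,\qquad \sum_j I_j=\sum_jO_j=N,\qquad \sum_jM_j=2M. \tag{3}$$

**Lemma 2.** *There are sets $Q_j$ with $|Q_j|\ge d_j$ such that*

*(a) each $k\in Q_j$ forms a mixed inversion with $j$ and with every $i\succ j$, and*

*(b) $k\in Q_j$ and $j\in Q_k$ never both hold.*

*Proof.* For any $t$, as many elements leave the first $t$ ranks as enter them. For a right mover $j$, let $Q_j=\{k:\sigma(k)<j\le k\}$. These elements enter the first $j-1$ ranks, while every $i\succ j$ leaves them. For a left mover $j$, let $Q_j=\{k: k\le\sigma(j)<\sigma(k)\}$. These elements leave the first $\sigma(j)$ ranks, while every $i\succ j$ enters them. In both cases $|Q_j|\ge d_j$, and (a) follows from the defining inequalities.

For (b), by (a) we may take $j$ to be a right mover and $k$ a left mover. Then $k\in Q_j$ requires $\sigma(k)<j$, whereas $j\in Q_k$ requires $j\le\sigma(k)$. ∎

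### 4.3 Two averaging arguments

Mark each element $\ell$ with $d_\ell\ge1$ independently with probability $1/(2d_\ell)$. Let $y_j$ be the probability that nothing inside $j$ is marked. Writing $a_j=\sum_{\ell\prec j}1/d_\ell$, we have

$$y_j=\prod_{\ell\prec j}\Big(1-\frac1{2d_\ell}\Big)\le e^{-a_j/2},\qquad\text{and}\qquad y_i\le y_j\ \text{ whenever } j\prec i. \tag{4}$$

We first show that discounting by $y$ retains most of the nested cost.

**Lemma 3.** $N\le\frac32\sum_j y_jO_j$.

*Proof.* If something inside $j$ is marked, then a $\prec$-minimal such element $\ell$ has nothing marked inside it. By the union bound and independence,

$$1\le y_j+\sum_{\ell\prec j}\frac{y_\ell}{2d_\ell}.$$

Next fix $\ell$. Each of the $d_\ell$ elements $i\succ\ell$ lies in fewer than $d_\ell$ pairs of such elements, so

$$\sum_{j\succ\ell}O_j=\sum_{i\succ j\succ \ell}D_{ij}\le\sum_{i\succ j\succ\ell}(D_{i\ell}+D_{j\ell})\le d_\ell\,O_\ell .$$

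Multiply the first display by $O_j$, sum over $j$, and apply the second. This gives $N\le\sum_jy_jO_j+\frac12\sum_\ell y_\ell O_\ell$. ∎

We next show that the mixed inversions pay for the other discounted terms.

**Lemma 4.** $\sum_jy_j(I_j+M_j)\le(2+2/\sqrt e)\,M$.

*Proof.* Let $M'_j=\sum_{k\in Q_j}D_{jk}$. For $j\prec i$, Lemma 2 gives

$$d_jD_{ij}\le\sum_{k\in Q_j}(D_{ik}+D_{jk})\le M_i+M_j'.$$

Multiply by $y_i/d_j$, use $y_i\le y_j$ on the last term, and sum over all pairs $j\prec i$. We get $\sum_i y_iI_i\le\sum_iy_ia_iM_i+\sum_jy_jM'_j$, and therefore

$$\sum_jy_j(I_j+M_j)\le\sum_jy_j\big((1+a_j)M_j+M'_j\big).$$

The right side involves only mixed inversions. Consider one of them, $\{j,k\}$, named so that $j\notin Q_k$, as Lemma 2(b) allows. The coefficient of $D_{jk}$ is at most $y_j(2+a_j)+y_k(1+a_k)$. By (4) this is at most $2+2/\sqrt e$, because $1+x\le e^x$ gives $2+a\le2e^{a/2}$ and $1+a\le 2e^{(a-1)/2}$. ∎

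The main result now follows.

**Theorem 5 (Generalized Diaconis–Graham inequality).** *Let $\kappa=2+\frac{3}{2\sqrt e}<2.91$. For every permutation, every metric $D$, and all nonnegative element and position weights, the measures of Section 3 satisfy*

$$\tfrac12F^*\le K^*\le\kappa F^*.$$

*In particular, $\frac13F^*\le K^*\le3F^*$.*

*Proof.* Each inversion occurs twice in (2), so $F^*\le2K^*$.

For the other inequality, take unit weights by Lemma 1. Since $0\le\kappa-\frac32y_j\le\kappa$, equation (3) and Lemmas 3 and 4 give

$$
\begin{aligned}
\kappa F^*&\ge\sum_j\big(\kappa-\tfrac32y_j\big)(I_j+M_j-O_j)\\
&=2\kappa M+\tfrac32\sum_jy_jO_j-\tfrac32\sum_jy_j(I_j+M_j)\\
&\ge2\kappa M+N-(3+3/\sqrt e)\,M\\
&=M+N=K^*. \qquad ∎
\end{aligned}
$$

## 5. DISCUSSION

Nothing in this section is needed for the proof. All examples use unit weights.

### 5.1 Tightness

A single adjacent swap has $F^*=2K^*$, so the left inequality of Theorem 5 is tight.

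The constant $\kappa$ cannot be replaced by 1, as was conjectured in [5]. Reverse ten elements. Put distinct elements at distance 2 if they lie in the same half of the list, and at distance 1 otherwise. Then $K^*=2\cdot20+25=65$. The terms of (2) in each half are $13,9,5,1,3$, so $F^*=62$.

### 5.2 Reading the definition

The example offered in [5] to show that $F^*=3K^*$ can occur may seem to contradict Theorem 5. For $[abc]\mapsto[bca]$ it evaluates the footrule as $D_{ab}+2D_{ac}+D_{bc}$, whereas definition (1) gives $2D_{ab}+2D_{ac}$. The former value arises from either of two changes to the definition.

(1) *Not carrying $D$ along with the elements when passing to $\sigma^{-1}$.* The factor-three statement is then false. Let $\sigma$ move element 1 to the end. Let element $n$ be at distance 1 from all the others, which are at distance 0 from each other. Then $K^*=1$, but the symmetrized footrule is $\frac12(2+2(n-1))=n$.

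(2) *Summing $D_{ij}$ over all $i,j$ with $\sigma(j)$ between $i$ and $\sigma(i)$, inclusive.* The charging arguments in [5, Section 4.3] enumerate terms in this way. This sum agrees with (1) for the unit metric, but not in general, and it can exceed $3K^*$. Take $(\sigma(1),\dots,\sigma(4))=(3,1,4,2)$, with distance 1 between $\{1,2\}$ and $\{3,4\}$ and distance 0 within each pair. Then $K^*=1$ and $F^*=2$, but the sum is 4.

Theorem 5 concerns the footrule (1), in terms of which the theorem of [5] is stated. We claim no bound for the sum in the second variant or for its symmetrization.

## 6. CONCLUSIONS

The equivalence of the generalized Kendall's tau and footrule follows from a count of the elements crossing a position and two averaged triangle inequalities. For the measures of Section 3, the best constant in $F^*\le cK^*$ is 2. The best constant in $K^*\le cF^*$ lies between $65/62$ and $2.91$, and we leave its exact value open.

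## 7. REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5), 2008.

[2] S. Corteel. Crossings and alignments of permutations. *Advances in Applied Mathematics*, 38(2):149–163, 2007.

[3] A. Dasdan. A weighted generalization of the Graham–Diaconis inequality for ranked list similarity. arXiv:1804.05420, 2018.

[4] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39(2):262–268, 1977.

[5] R. Kumar and S. Vassilvitskii. Generalized distances between rankings. In *Proc. 19th WWW*, pages 571–580, 2010.

[6] N. Linial and O. Shoshani. Every poset has a large cut. arXiv:2507.12077, 2025.

[7] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 15(4):1036–1053, 1986.

[8] A. B. Piek and E. Petrov. On a weighted generalization of Kendall's tau distance. arXiv:2412.18400, 2024.
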